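# Blind Simulated Annealing: A Gibbs Sampler from the Arithmetic–Geometric Mean

Claude

*Autonomous unpublished manuscript*

***Abstract*—We prove that the Gibbs sampler for binary images can be carried out exactly by blind steps, which see only the weight of the current configuration and store no earlier weight. Each pixel is visited several times in a row, with a different rule at each visit. The weights must lie in a known interval of logarithmic width $R\ge 1$. With rules drawn at random, independently of the image, an exact update takes at most $\log_2R+2$ visits on average. With fixed rules, a distortion (a measure of relative error) $\varepsilon\le 1/2$ takes $\log_2R+\log_2\log(1/\varepsilon)+O(1)$ visits. Among blind procedures valid for all pairs of weights in the interval, the first is optimal to within 3.5 visits and the second to within one visit. For independent pixels with common posterior odds $r>1$, fixed rules can be exact with a number of visits independent of the image size if $r<3$, but not if $r>3$.**

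## I. INTRODUCTION

A noisy image is often restored by sampling its posterior distribution one pixel at a time while a *temperature* is lowered. The convergence of this *simulated annealing* to the most probable image, and its speed, are well understood [2], [4], [7]. In the usual versions, every step compares two configurations. Granville, Křivánek and Rasson [6] observed that the comparison can be left out. Their *blind* algorithm changes a pixel with a probability that depends on the current configuration alone. They rank it last among the procedures they study, and their experiments use rules that do look at the new configuration.

We ask how much blindness must cost: how many blind steps does it take to reproduce one update of the Gibbs sampler?

The blind algorithms known to us slow down a fixed random motion where the weight is large. This is true of [6], of the trap model [1], and of the derivative-free diffusion of [3]. If the weights lie in $[A,B]$, repeating the rule of [6] on one pixel needs at least of the order of $B/A$ visits, in the worst case, to imitate one Gibbs update. The two-coin algorithm [5] also consults one configuration at a time, although it has weaker access to the weights, through coins only. With the common bound $B$, its mean number of loops can also reach $B/A$.

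We show that about $\log_2\log(B/A)$ visits suffice, and that this is best possible for a procedure valid on all of $[A,B]$. We depart from [6] in two ways: the flip probability may be a different function at each step, and a pixel is visited several times in a row. Both configurations may be occupied during these visits, but only the pixel itself carries information about them from one visit to the next. The construction rests on the fact that one blind step turns the Gibbs law for the weights $w+c/w$ into the Gibbs law for the weights $w$.

Several tools are borrowed. The recursion that we obtain is the scaled Newton iteration for the square root [11], also used for optimal alternating-direction parameters [15]. The exact version uses coupling from the past [12], in the form given in [10]. The lower bound combines the rank argument of communication complexity [8] with a special case of Moussa's theorem on the Cauchy kernel [9]. The threshold 3 comes from the bound $3/4$ for nontransitive dice [13], [14]. To our knowledge, the blind sampler and the bounds on its length are new.

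## II. ALGORITHM

Let $\Omega=\{0,1\}^n$ be the set of configurations, $\pi_x>0$ the probability of $x$, and $1/\phi$ the temperature. The *weight* $W_x$ is a fixed multiple of $\pi_x^{\phi}$. We assume that it lies in a known interval $[A,B]$ with $0<A<B$, and we put $R=\log(B/A)$. For instance, given a number $q\in(0,1)$ with $q\le\min_x\pi_x/\max_x\pi_x$, we can take
$$W_x=(\pi_x/\pi_{x(0)})^{\phi},\qquad A=q^{\phi},\qquad B=q^{-\phi}. \tag{1}$$

A *blind visit* with function $f:[A,B]\to[0,1]$ flips a given pixel with probability $f(W_x)$, where $x$ is the current configuration. All functions are assumed measurable. The rule of [6] is $f(a)=A/a$.

A *program* of length $T\ge1$ is a sequence of blind visits $f_1,\dots,f_T$ to the same pixel, with independent coins. A *random program* is drawn beforehand, independently of the configuration. Programs are nonrandom unless stated otherwise.

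During a program, the image moves between two configurations, of weights $a$ and $b$. Let $M(a,b)$ be the probability of ending at the second when starting from the first. For a random program, this is averaged over the draw. The Gibbs update has $M(a,b)=b/(a+b)$. Let $\theta_-$ and $\theta_+$ be the infimum and the supremum of all the ratios
$$\frac{M(a,b)}{b/(a+b)},\qquad \frac{1-M(a,b)}{a/(a+b)},\qquad a,b\in[A,B].$$
The *distortion* is $\Delta=\log(\theta_+/\theta_-)$. Since $\theta_-\le1\le\theta_+$, every transition probability is correct to within a factor $e^{\pm\Delta}$. The program is *exact* if $\Delta=0$.

Starting from $A_0=A$, $B_0=B$ and $w_0(a)=a$, define
$$A_{k+1}=\sqrt{A_kB_k},\qquad B_{k+1}=\frac{A_k+B_k}{2},\qquad w_{k+1}=\frac12\Big(w_k+\frac{A_kB_k}{w_k}\Big). \tag{2}$$
The first two sequences are those of Gauss's arithmetic–geometric mean. By induction, $w_k$ maps $[A,B]$ into $[A_k,B_k]$. Put
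$$R_k=\log\frac{B_k}{A_k},\qquad \kappa_k=\frac{B_k-A_k}{B_k+A_k}=\tanh\frac{R_k}{2}.$$
Then $R_0=R$ and
$$R_{k+1}=\log\cosh(R_k/2)\le R_k/2. \tag{3}$$
Our flip probabilities are
$$\xi_k=\frac{A_kB_k}{A_kB_k+w_k^2},\qquad \tilde\xi_k=\frac12+\frac{\xi_k-1/2}{\kappa_k}.$$
From $A_k\le w_k\le B_k$ we get $|\xi_k-1/2|\le\kappa_k/2$, so $\tilde\xi_k$ takes its values in $[0,1]$.

**Algorithm 1** (fixed length $K+1$)

1) Flip the pixel with probability $1/2$.
2) For $k=K-1,\dots,0$, flip it with probability $\xi_k(W_x)$.

**Algorithm 2** (random length $J+1$)

1) Draw an integer $J\ge0$ with $P(J\ge j)=\kappa_0\kappa_1\cdots\kappa_{j-1}$.
2) Flip the pixel with probability $1/2$.
3) For $k=J-1,\dots,0$, flip it with probability $\tilde\xi_k(W_x)$.

In both algorithms, $x$ is the configuration at the time of the visit.

## III. PROOF OF CONVERGENCE

**Theorem 3.1:**

a) Algorithm 1 has distortion at most $R_K$.

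b) Algorithm 2 is exact, and its mean length is at most $2+\log_2\max(R,1)$.

*Proof:* Fix the two configurations, and let $\gamma_k$ be the law on them proportional to $(w_k(a),w_k(b))$. The Gibbs update returns a sample of $\gamma_0$. Lemma 3.2 below shows that a visit with $\xi_k$ transforms $\gamma_{k+1}$ into $\gamma_k$.

a) After the first visit, the law is $\nu=(1/2,1/2)$, whatever the starting point. Its ratios to $\gamma_K$ are $\frac12(1+w_K(b)/w_K(a))$ and $\frac12(1+w_K(a)/w_K(b))$. Hence
$$\frac{1+e^{-R_K}}{2}\,\gamma_K\le\nu\le\frac{1+e^{R_K}}{2}\,\gamma_K .$$
Stochastic matrices preserve inequalities between measures, so the output satisfies the same bounds with $\gamma_0$ in place of $\gamma_K$. The quotient of the two constants is $e^{R_K}$.

b) Let $C_0,C_1,\dots$ be independent bits with $P(C_k=1)=\kappa_k$, and realize $J$ as the first index with $C_J=0$. Fix $K$ and consider an auxiliary experiment. It starts from $\gamma_K$ and makes the visits $k=K-1,\dots,0$, using $\tilde\xi_k$ if $C_k=1$ and a fair coin if $C_k=0$. Averaged over $C_k$, visit $k$ has the function $\xi_k$. The output therefore has the law $\gamma_0$.

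Given $J=j<K$, visit $j$ is a fair coin, which erases the past, and the later visits use $\tilde\xi_{j-1},\dots,\tilde\xi_0$. The conditional law of the output is then that of Algorithm 2. Thus the output of Algorithm 2 is within $P(J\ge K)$ of $\gamma_0$ in total variation. By (3),
$$P(J\ge j)\le\kappa_{j-1}\le R_{j-1}/2\le R\,2^{-j}\qquad(j\ge1).$$
Letting $K\to\infty$ proves exactness. Finally, write $\max(R,1)=2^{m+s}$ with $m$ an integer and $0\le s<1$. Then
$$E(J+1)\le\sum_{j\ge0}\min(1,2^{m+s-j})=m+1+2^s\le m+s+2. \qquad\square$$

**Lemma 3.2:** A blind visit with function $\xi_k$ transforms $\gamma_{k+1}$ into $\gamma_k$.

*Proof:* Put $c=A_kB_k$, $s=w_k(a)$ and $s'=w_k(b)$. Up to a common factor, the initial masses are $s+c/s$ and $s'+c/s'$. The visit moves the mass $c/s$ from the first configuration to the second, and the mass $c/s'$ in the other direction. The result is
$$\Big(s+\frac c{s'},\ s'+\frac cs\Big)=\Big(1+\frac c{ss'}\Big)(s,s'). \qquad\square$$

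Consider now annealing with the Gibbs sampler, where the $t$th update uses the temperature $1/\phi(t)$. Replace each update by an independent run of Algorithm 2 with the weights (1). By Theorem 3.1, the configurations at the ends of the runs have the same joint law as in the original procedure. Update $t$ costs on average at most
$$2+\log_2\max\{1,\ 2\phi(t)\log(1/q)\}$$
visits. For a logarithmic schedule, this bound is $\log_2\log t+O(1)$.

Every result on the convergence of the Gibbs sampler therefore applies at the ends of the runs. For example, let the pixels be updated cyclically, and let $\phi(t)$ increase to infinity with $\phi(t)\le\log t/(n\log(1/q))$ for large $t$. Then the law converges to the uniform distribution on the maximizers of $\pi_x$ [4, Theorem B].

## IV. PROOF OF OPTIMALITY

**Theorem 4.1:**

a) Every program of length $K\ge1$ has distortion at least $R_K$.

b) Every exact random program has mean length at least $\log_2R-3/2$.

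*Proof:* a) The program ends at the other configuration when it makes an odd number of flips. There are $2^{K-1}$ such sequences of decisions. Each one determines which configuration is occupied at each visit, so its probability is a function of $a$ times a function of $b$. If the distortion $\Delta$ is finite, then
$$N(a,b)=\frac{2}{\theta_++\theta_-}\,\frac{M(a,b)}{b}$$
is a sum of $2^{K-1}$ such products, and
$$|(a+b)N(a,b)-1|\le\frac{\theta_+-\theta_-}{\theta_++\theta_-}=\tanh\frac\Delta2 .$$
Lemma 4.2 below gives $\tanh(\Delta/2)\ge\kappa_K=\tanh(R_K/2)$.

b) A program of length $T$ can be run by tossing all its coins in advance. Give the configuration of weight $a$ a *pattern* $\sigma\in\{0,1\}^T$ of independent bits with $P(\sigma_t=1)=f_t(a)$. Independently, give the other configuration a pattern $\sigma'$ in the same way. At visit $t$, flip if bit $t$ of the current configuration's pattern is 1. When $\sigma=\sigma'$, the program either fixes both configurations or exchanges them.

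Let $\log a$ and $\log b$ be independent and uniform on $[\log A,\log B]$, and choose the starting configuration by a fair coin. Given the program, $\sigma$ and $\sigma'$ are independent and identically distributed, so they coincide with probability at least $2^{-T}$. When they do, the lighter configuration is returned with probability $1/2$.

An exact random program returns the lighter configuration with probability $E[1/(1+e^{|D|})]$, where $D=\log(a/b)$ has density at most $1/R$. Hence
$$\frac12E[2^{-T}]\le\frac1R\int_{-\infty}^{\infty}\frac{dy}{1+e^{|y|}}=\frac{2\log2}{R}.$$
Since $4\log2<2^{3/2}$, Jensen's inequality gives the result. $\square$

The following lemma is a special case of [9, Theorem 1], where $\kappa_K$ appears as a Zolotarev number. We give a direct proof from (2).

**Lemma 4.2:** Let $m=2^{K-1}$, and let $N(a,b)=\sum_{l=1}^m g_l(a)\tilde g_l(b)$ with real functions $g_l,\tilde g_l$. If $|(a+b)N(a,b)-1|\le\eta$ on $[A,B]^2$, then $\eta\ge\kappa_K$.

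*Proof:* By induction, $w_k$ is an odd rational function of degree at most $2^k$, with $w_k(\infty)=\infty$. Moreover, it takes the values $A_k$ and $B_k$ alternately at $2^k+1$ points of $[A,B]$. Indeed, $w_{k+1}=B_{k+1}$ at all those points. Between two consecutive ones, $w_k$ passes through $\sqrt{A_kB_k}$, and there $w_{k+1}=A_{k+1}$.

Put $h=(w_{K-1}-A_K)/(w_{K-1}+A_K)$. Then $h(-a)=1/h(a)$ and $h(\infty)=1$. There are points $a_0<\dots<a_m$ in $[A,B]$ and alternating signs $s_i$ such that
$$h(a_i)=s_i\,\frac{\sqrt{B_{K-1}}-\sqrt{A_{K-1}}}{\sqrt{B_{K-1}}+\sqrt{A_{K-1}}}=s_i\sqrt{\kappa_K}.$$
So $h$ has a zero $p_l$ in each interval $(a_{l-1},a_l)$, and a pole at $-p_l$. Its degree is at most $m$, whence $h(a)=\prod_{l=1}^m(a-p_l)/(a+p_l)$.

Consider the partial fractions
$$G(a)=\frac{\prod_{l=1}^m(a+p_l)}{\prod_{j=0}^m(a+a_j)}=\sum_{j=0}^m\frac{v_j}{a+a_j},\qquad v_j=\frac{\prod_l(p_l-a_j)}{\prod_{i\ne j}(a_i-a_j)}.$$
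The numerator and the denominator of $v_j$ each have $j$ negative factors, so $v_j>0$. Since $h(-a_j)=s_j/\sqrt{\kappa_K}$, we also have
$$h(a)G(a)=\frac1{\sqrt{\kappa_K}}\sum_{j=0}^m\frac{s_jv_j}{a+a_j}. \tag{4}$$

Let $C=(1/(a_i+a_j))_{i,j}$ and $S=\mathrm{diag}(s_i)$. Evaluating (4) at the points $a_i$ gives $CSv=\kappa_KSCv$. By Cauchy's determinant formula, all minors of $C$ are positive. Therefore $SC^{-1}S=|C^{-1}|$, where absolute values are taken entry by entry. It follows that
$$|C^{-1}|\,Cv=v/\kappa_K. \tag{5}$$

The matrix $\mathcal N=(N(a_i,a_j))_{i,j}$ has order $m+1$ and rank at most $m$. Take $y$ in its kernel with $\max_j|y_j|/v_j=1$. We have $y=C^{-1}(C-\mathcal N)y$ and $|C-\mathcal N|\le\eta C$. By (5), $|y|\le(\eta/\kappa_K)v$, which forces $\eta\ge\kappa_K$. $\square$

**Corollary 4.3:** Let $\varepsilon>0$, and let $K$ be the first index with $R_K\le\varepsilon$. The shortest program of distortion at most $\varepsilon$ has length $K$ or $K+1$. Uniformly for $R\ge1$ and $\varepsilon\le1/2$,
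$$K=\log_2R+\log_2\log(1/\varepsilon)+O(1).$$

*Proof:* The first assertion combines Theorems 3.1 and 4.1. For the second, let $k_0$ be the first index with $R_{k_0}\le2$. From $R_k/2-\log2\le R_{k+1}\le R_k/2$ we get
$$R\,2^{-k}-\log4\le R_k\le R\,2^{-k}.$$
Hence $\log_2R-2\le k_0\le\log_2R$. Also $R_{k_0}\ge\log\cosh1>2/5$. For $R_k\le2$, (3) gives $R_k^2/10\le R_{k+1}\le R_k^2/8$. Therefore
$$10\cdot25^{-2^j}\le R_{k_0+j}\le8\cdot4^{-2^j}\qquad(j\ge0),$$
and $K-k_0=\log_2\log(1/\varepsilon)+O(1)$. $\square$

Since $R_K>0$, no nonrandom program is exact on the whole interval.

## V. FURTHER DETAILS ABOUT THE NOISE AND THE SCAN

Theorem 4.1 concerns programs that must work for all pairs of weights. In a given image model, only some pairs occur at neighboring configurations. We examine the simplest model, with a uniform prior and independent noise:
$$\pi_x\propto r^{-d(x,z)},\qquad r>1. \tag{6}$$
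Here $z$ is the observed image and $d$ is the Hamming distance. Take $\phi=1$, and let $T_n(r)$ be the least length of a nonrandom program that performs the Gibbs update exactly on every pair of neighboring configurations.

**Theorem 5.1:** If $1<r<3$, then $T_n(r)$ is bounded in $n$. If $r>3$, then
$$\log_2(\delta n)\le T_n(r)\le\lceil\log_2(n+1)\rceil+1,\qquad\delta=\min\Big(\frac12,\frac{r-3}{r+1}\Big).$$

*Proof:* Put $u=1/(1+r)$. Of two neighbors at distances $j$ and $j+1$ from $z$, the second must be returned with probability $u$. Lemma 5.2 below numbers the patterns of Section IV by *scores* $0,\dots,2^T-1$, in such a way that the configuration with the smaller score is returned.

*Upper bound for $r>3$.* With $\lceil\log_2(n+1)\rceil$ visits, give the configurations at distance $j$ the deterministic pattern of score $j$. This selects the heavier configuration. Then flip with probability $u$.

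*Lower bound for $r>3$.* Let $Y_j$ be the score at distance $j$, these variables being independent. Starting from either neighbor with probability $1/2$, we obtain
$$u=P(Y_{j+1}<Y_j)+\tfrac12P(Y_{j+1}=Y_j).$$
Choose integers $m_j$ such that $\alpha_j:=P(Y_j<m_j)\le1/2\le P(Y_j\le m_j)$. If $m_{j+1}<m_j$, then
$$u\ge P(Y_j\ge m_j)\,P(Y_{j+1}\le m_{j+1})\ge1/4,$$
which contradicts $r>3$. If $m_{j+1}=m_j$, restricting to the event $Y_j\ge m_j$ gives
$$u\ge\tfrac12(1-\alpha_j)(\alpha_{j+1}+\tfrac12)\ge\tfrac14(1-\alpha_j+\alpha_{j+1}).$$
In this case $m_j-\alpha_j$ increases by at least $1-4u=(r-3)/(r+1)$ as $j$ passes to $j+1$. If $m_{j+1}>m_j$, it increases by at least $1/2$. It always lies in $[-1/2,\,2^T-1]$, so $\delta n\le2^T$.

*The case $r<3$.* Now $1/4<u<1/2$. We adapt the cycles of dice of [13], [14] so that every comparison has probability exactly $u$. Let $h_0=0$ and $h_{j+1}=u/(1-h_j)$, stopping at the first index $L$ with $h_L\ge1-u$. Such an index exists because $h_{j+1}-h_j\ge u-1/4$. Moreover, $L\ge2$ and $h_L<1$. Define independent dice as follows.

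- For $j<L$, the die $D_j$ shows $j$ with probability $h_j$, and $L+1+j$ otherwise.
- The die $D_L$ shows $L$, $L+3/2$ and $2L+1$ with probabilities $1-u$, $h_L-1+u$ and $1-h_L$.

For $j<L$ we have $P(D_j>D_{j+1})=(1-h_j)h_{j+1}=u$. Since $D_0=L+1$, we also have $P(D_L>D_0)=u$.

A configuration at distance $j$ is assigned the die of index $j$ modulo $L+1$. The program makes one visit for each face of positive probability, in increasing order. At the face $s$ of a die $D$, configurations assigned to $D$ flip with probability $P(D=s\mid D\le s)$, and the others do not flip.

The face at which a pattern has its last 1 then has the law of its die. Neighbors have different dice, with disjoint faces. After the larger of their two faces, the image is at the configuration with the smaller one, and it moves no more. This is the exact Gibbs update, in at most $2L+2$ visits. $\square$

**Lemma 5.2:** The Gray code score
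$$Y(\sigma)=\sum_{t=1}^T2^{t-1}(\sigma_t\oplus\sigma_{t+1}\oplus\dots\oplus\sigma_T),$$
where $\oplus$ is addition modulo 2, is a bijection from $\{0,1\}^T$ onto $\{0,\dots,2^T-1\}$. If the two patterns differ, the program returns the configuration with the smaller score, from either starting point.

*Proof:* The bits $\sigma_T,\dots,\sigma_1$ are recovered in turn from the binary digits of $Y(\sigma)$. Let $t$ be the last index at which the patterns differ. After visit $t$, the image is at the configuration whose bit $t$ is 0. The later bits are common to both patterns. The final configuration is therefore the one with $\sigma_t\oplus\dots\oplus\sigma_T=0$. This is the most significant digit in which the scores differ. $\square$

We now turn to the two scans of [6], neither of which systematically repeats a pixel. In the next theorem, the functions $f_t$ are arbitrary, so every cooling schedule is covered.

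**Theorem 5.3:** In the model (6), let $x(0)$ be uniform on $\Omega$, and let step $t$ be a blind visit with function $f_t$.

a) If the pixels are chosen independently and uniformly, $z$ is reached within $t$ steps with probability at most $(t+1)2^{-n}$.

b) With a raster scan, the configuration after $k$ sweeps equals $z$ with probability at most $(n+1)^k2^{-n}$.

*Proof:* a) The decision does not depend on the chosen pixel, so the pixel can be drawn after deciding to flip. The configurations after $0,1,2,\dots$ flips then form a simple random walk, and each is uniform on $\Omega$. At most the first $t+1$ of them occur within $t$ steps.

b) Let step $t$ flip when $V_t<f_t(W_x)$, with independent uniform variables $V_t$, and fix these variables. A sweep becomes a map from $\Omega$ to itself. Let $x\ne y$ be at the same distance from $z$, and let $i$ be the first pixel at which they differ. Up to and including the visit to $i$, the two trajectories present equal weights and so take the same decisions. They still differ at $i$ after the sweep. Hence every configuration has at most $n+1$ preimages under one sweep, and at most $(n+1)^k$ under $k$ sweeps. $\square$

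By contrast, applying the deterministic patterns of Theorem 5.1 to each pixel in turn finds $z$ with certainty in $n\lceil\log_2(n+1)\rceil$ visits. Any program can also be run inside a raster scan, with one active visit per sweep and $f_t=0$ elsewhere. So returning $z$ with probability at least $1/2$ from a uniform start takes exponentially many blind steps with random selection. Up to logarithmic factors, it takes $n^2$ steps with full raster sweeps and $n$ steps with repeated visits.

We have not settled the case $r=3$ of Theorem 5.1. We also claim no lower bound for random programs designed for one particular image model.

## VI. NUMERICAL APPLICATION

The example of [6] has $n=64\times64$ pixels, an eight-pixel neighborhood, and the posterior weights
$$W_x=e^{-1.5\,n_{12}(x)}\,4^{-d(x,z)},$$
where $n_{12}(x)\le4n$ counts the neighboring pairs of different colors. These weights lie in $[e^{-R},1]$ with $R=2^{15}$. Table I is computed from (3) and involves no simulation.

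TABLE I
THE DISTORTION $R_K$ FOR $R=2^{15}$: GUARANTEED WITH $K+1$ VISITS, AND A LOWER BOUND WITH $K$ VISITS

| $K$ | 13 | 14 | 15 | 16 | 17 | 18 |
|---|---|---|---|---|---|---|
| $R_K$ | $2.62$ | $0.685$ | $0.0576$ | $4.14\times10^{-4}$ | $2.14\times10^{-8}$ | $5.74\times10^{-17}$ |

Nineteen blind visits reproduce a Gibbs update with a distortion below $10^{-16}$. Algorithm 2 reproduces it exactly with at most 17 visits on average, while any random program exact on the whole interval needs at least 13.5. Halving the temperature, or overestimating $R$ by a factor of two, adds one visit to these last two bounds. A crude lower bound $q$ in (1) is therefore enough.

For an implementation, the weights should be kept in logarithmic form. Equation (2) is equivalent to
$$y_0=\log\frac{W_x}{\sqrt{AB}},\qquad y_{k+1}=\log\cosh y_k-\frac{R_{k+1}}2,\qquad \xi_k=\frac1{1+e^{2y_k}}.$$
Evaluating $\xi_k$ takes $k$ iterations of this recursion. Our bounds count visits, not arithmetic operations. When the two weights can be compared directly, the ordinary Gibbs sampler remains cheaper.

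## REFERENCES

[1] J.-P. Bouchaud, "Weak ergodicity breaking and aging in disordered systems," *J. Physique I*, vol. 2, pp. 1705–1713, 1992.

[2] O. Catoni, "Rough large deviation estimates for simulated annealing: Application to exponential schedules," *Ann. Probab.*, vol. 20, pp. 1109–1146, 1992.

[3] B. Engquist, K. Ren, and Y. Yang, "Adaptive state-dependent diffusion for derivative-free optimization," arXiv:2302.04370, 2023.

[4] S. Geman and D. Geman, "Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. PAMI-6, pp. 721–741, 1984.

[5] F. B. Gonçalves, K. Łatuszyński, and G. O. Roberts, "Barker's algorithm for Bayesian inference with intractable likelihoods," arXiv:1709.07710, 2017.

[6] V. Granville, M. Křivánek, and J.-P. Rasson, "Simulated annealing: A proof of convergence," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 16, pp. 652–656, 1994.

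[7] B. Hajek, "Cooling schedules for optimal annealing," *Math. Oper. Res.*, vol. 13, pp. 311–329, 1988.

[8] K. Mehlhorn and E. M. Schmidt, "Las Vegas is better than determinism in VLSI and distributed computing," in *Proc. 14th ACM Symp. Theory of Computing*, 1982, pp. 330–337.

[9] J. E. Moussa, "Minimax separation of the Cauchy kernel," arXiv:1909.06911, 2019.

[10] D. J. Murdoch and P. J. Green, "Exact sampling from a continuous state space," *Scand. J. Statist.*, vol. 25, pp. 483–502, 1998.

[11] I. Ninomiya, "Best rational starting approximations and improved Newton iteration for the square root," *Math. Comp.*, vol. 24, pp. 391–404, 1970.

[12] J. G. Propp and D. B. Wilson, "Exact sampling with coupled Markov chains and applications to statistical mechanics," *Random Structures Algorithms*, vol. 9, pp. 223–252, 1996.

[13] S. Trybuła, "On the paradox of $n$ random variables," *Zastos. Mat.*, vol. 8, pp. 143–156, 1965.

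[14] Z. Usiskin, "Max–min probabilities in the voting paradox," *Ann. Math. Statist.*, vol. 35, pp. 857–862, 1964.

[15] E. L. Wachspress, "Optimum alternating-direction-implicit iteration parameters for a model problem," *J. Soc. Indust. Appl. Math.*, vol. 10, pp. 339–350, 1962.
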